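# The Price of Passive Damping: Optimal Momentum Without the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum accelerates gradient descent when its damping coefficient is matched to the condition number $\kappa$, which is rarely known. Aggregated Momentum (AggMo) was proposed as a passive remedy: it combines several velocities in one fixed linear update, with no restarts and no schedule. We determine how far this idea can go on smooth strongly convex functions when only a bound $\kappa\le\bar\kappa$ is known. Measured against $\sqrt\kappa$, the smallest worst-case overhead in iterations with which a time-invariant linear method can reach relative accuracy $\epsilon$ is $\min\{\epsilon^{-1/6},\bar\kappa^{1/8}\}$, up to logarithmic factors. At a fixed small accuracy and with $K$ stored vectors, it is $\min\{K,\log\bar\kappa\}\,\bar\kappa^{1/(4K-2)}$, up to constants. Suitably weighted AggMo attains both bounds. In particular, it is polynomially better than every fixed tuning of classical or Nesterov momentum, and at high accuracy three velocities are essentially as good as unlimited memory.

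## 1 Introduction

On a smooth function with condition number $\kappa$, well-tuned Nesterov momentum reduces the error by a factor $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ steps (Nesterov, 2004). The tuning requires $\kappa$. With too little momentum the iterates creep, and with too much they oscillate. The usual response is to watch the trajectory and intervene, for example by restarting (O'Donoghue & Candès, 2015).

Lucas et al. (2019) suggested that intervention may be unnecessary. Their optimizer, AggMo, averages velocities with exponentially spaced damping, so that one fixed setting can serve a wide range of condition numbers. They supported this with experiments and with numerically computed rates on quadratics, and left its theoretical analysis open. Later guarantees for AggMo match those of classical momentum (Danilova, 2022). This leaves three questions. Is AggMo provably better than a single velocity? How much does each extra velocity buy? Can any fixed update do as well as restarting?

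In this paper we answer these questions. We say that a method has *overhead* $\rho$ if it reaches the target accuracy within $\rho\sqrt\kappa$ steps for every $\kappa\le\bar\kappa$. We find the best overhead among all time-invariant linear methods. With unlimited memory it is

$$\min\{\epsilon^{-1/6},\ \bar\kappa^{1/8}\}$$

up to logarithms. Passive damping therefore replaces tuning almost for free at moderate accuracy, and has an unavoidable polynomial cost at high accuracy. Table 1 shows the role of memory.

| Stored vectors $K$ | 1 | 2 | 3 | 4 | unlimited |
|---|---|---|---|---|---|
| Fixed small $\epsilon$ | $\bar\kappa^{1/2}$ | $\bar\kappa^{1/6}$ | $\bar\kappa^{1/10}$ | $\bar\kappa^{1/14}$ | $\log\bar\kappa$ |
| $\epsilon\le\bar\kappa^{-3/4}$ | $\bar\kappa^{1/2}$ | $\bar\kappa^{1/6}$ | $\bar\kappa^{1/8}$ | $\bar\kappa^{1/8}$ | $\bar\kappa^{1/8}$ |

**Table 1: Optimal overhead.** The first row is sharp up to constants, and the second up to logarithms in $\bar\kappa$ and $1/\epsilon$. Gradient descent stores one vector. Classical and Nesterov momentum store two.

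AggMo attains the upper bounds on all smooth strongly convex functions. The lower bounds already hold on one-dimensional quadratics.

## 2 Background: time-invariant optimization

**Function class** Fix $L>0$. Let $\mathcal F_\kappa$ be the class of $L$-smooth, $(L/\kappa)$-strongly convex functions in any finite dimension. We write $f^*$ for the minimum of $f$. Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

**Time-invariant methods** A method is *time-invariant* if there are real numbers $h_1,h_2,\dots$ such that

$$\theta_t=\theta_0-\frac1L\sum_{k=1}^{t}h_k\nabla f(\theta_{t-k}).\tag{1}$$

It has *order* at most $K$ if $G(z)=\sum_{k\ge1}h_kz^k$ is a ratio of polynomials of degree at most $K$.

This covers every recursion $\xi_{t+1}=A\xi_t-b\nabla f(\theta_t)/L$, $\theta_t=e^\top\xi_t$ on $K$ stored vectors that has scalar coefficients and starts at rest ($A\xi_0=\xi_0$). Indeed, such a recursion has $G(z)=ze^\top(I-zA)^{-1}b$. Classical momentum (Polyak, 1964) and Nesterov momentum have order two. The Beta-Averaged Momentum of Lucas et al. is time-invariant with unlimited memory.

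**Overhead** Let $N_\epsilon(\kappa)$ be the least $N$ such that

$$f(\theta_t)-f^*\le\epsilon\,(f(\theta_0)-f^*)\quad\text{for all } t\ge N,\ f\in\mathcal F_\kappa\text{ and }\theta_0 .$$

We study

$$P_K(\bar\kappa,\epsilon)=\inf_{\text{methods of order}\le K}\ \sup_{1\le\kappa\le\bar\kappa}\frac{N_\epsilon(\kappa)}{\sqrt\kappa},$$

and write $P_\infty$ for the infimum over all methods (1). The method may depend on $L$, $\bar\kappa$ and $\epsilon$, but not on $\kappa$.

## 3 Passive damping through weighted velocities

**Weighted AggMo** Take $K\ge2$ damping coefficients $0=\beta^{(1)}<\dots<\beta^{(K)}<1$ and positive weights $w_i$ that sum to one. Starting from $v_0^{(i)}=0$, iterate

$$
\begin{aligned}
v_t^{(i)}&=\beta^{(i)}v_{t-1}^{(i)}-\nabla f(\theta_{t-1}),\\
\theta_t&=\theta_{t-1}+\frac1L\Big(v_t^{(1)}+\sum_{i=1}^Kw_i\beta^{(i)}v_t^{(i)}\Big).
\end{aligned}\tag{2}
$$

This is AggMo with one learning rate per velocity, as in Section 4 of Lucas et al. It is also a weighted average of $K$ Nesterov updates that share one gradient. The first velocity is just the negative gradient, so the method has order at most $K$. We write

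$$\delta_i=1-\beta^{(i)},\qquad W=1-w_K,$$

and always assume $W\le1/2$. The slowest velocity then carries at least half of the weight, and the others act as dampers.

### 3.1 Choosing the damping vector

We use three settings. In each, $w_1=\dots=w_{K-1}=W/(K-1)$.

- **(S1) Limited memory.** Take $\delta_i=a^{i-1}$ with $a=\bar\kappa^{-1/(2K-1)}$, and $W=1/2$.
- **(S2) Moderate accuracy.** Take $\delta_i=10^{1-i}$ with $K=1+\lceil\log_{10}\sqrt{\bar\kappa}\rceil$, and $W=\epsilon^{1/6}/2$.
- **(S3) High accuracy.** Take $K=3$, $\delta=(1,\bar\kappa^{-1/8},\bar\kappa^{-3/8})$ and $W=1/2$.

The first two use the exponential spacing that Lucas et al. chose empirically.

## 4 Convergence analysis

### 4.1 Convergence of AggMo

**Theorem 1.** *For every $\kappa\ge1$, $f\in\mathcal F_\kappa$ and $t\ge1$, the iterates (2) satisfy*

$$f(\theta_t)-f^*\le C\Big(e^{-ct/\tau}+W^2\frac{\kappa^2}{t^4}\,e^{-c\,\delta_{K-1}t}\Big)\big(f(\theta_0)-f^*\big),$$

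*where*

$$\frac1\tau=\sum_{i=1}^Kw_i\min\Big\{\delta_i,\frac1{\kappa\delta_i}\Big\}.$$

The proof is in Appendix A. The first term says that the damping rates of the velocities add up, so one well-matched velocity is enough. The second term is the cost of the mismatched ones: slow dampers remember the starting point and pull the iterate back towards it.

Since $\tau\ge\sqrt\kappa$, Theorem 1 gives, for $\epsilon\le1/2$,

$$N_\epsilon(\kappa)\le C\tau\log\frac1\epsilon+C\min\Big\{W^{1/2}\epsilon^{-1/4}\sqrt\kappa,\ \frac{1}{\delta_{K-1}}\log\frac1\epsilon\Big\}.\tag{3}$$

### 4.2 The optimal overhead

In the next two theorems $\bar\kappa\ge3$ and $0<\epsilon\le\epsilon_0$, where $\epsilon_0\in(0,1/2]$ is a universal constant.

**Theorem 2 (memory).** *For $K\ge1$ let $Q_K=\min\{K,\log\bar\kappa\}\,\bar\kappa^{1/(4K-2)}$. Then*

$$c\,Q_K\le P_K(\bar\kappa,\epsilon)\le C\big(Q_K\log(1/\epsilon)+\epsilon^{-1/4}\big).$$

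*Moreover, $P_\infty(\bar\kappa,\epsilon)\ge c\log\bar\kappa$.*

**Theorem 3 (accuracy).** *Let $X=\min\{\epsilon^{-1/6},\bar\kappa^{1/8}\}$. Then*

$$\frac{c\,X}{\log^{3/2}X}\le P_\infty(\bar\kappa,\epsilon)\le C\,X\log\bar\kappa\,\log(1/\epsilon).$$

*Moreover, $P_2\le C\bar\kappa^{1/6}\log(1/\epsilon)$ and $P_3\le C\bar\kappa^{1/8}\log(1/\epsilon)$.*

The upper bounds follow from (3). Suppose that every number in $[\bar\kappa^{-1/2},1]$ is within a factor $A$ of some $\delta_i$. Then $\tau\le AK\sqrt\kappa/W$ for all $\kappa\le\bar\kappa$.

- In (S1), $A=\bar\kappa^{1/(4K-2)}$. This gives Theorem 2, where we use only $\lceil\log\bar\kappa\rceil$ velocities if $K>\log\bar\kappa$, and gradient descent if $K=1$. For $K=2$ we have $\delta_{K-1}=1$, which gives the bound on $P_2$.
- In (S2), $A=\sqrt{10}$ and $W^{1/2}\epsilon^{-1/4}\le\epsilon^{-1/6}$. The overhead is at most $C\epsilon^{-1/6}\log\bar\kappa\log(1/\epsilon)$.
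- In (S3), $A=1/\delta_{K-1}=\bar\kappa^{1/8}$. This gives the bound on $P_3$, and with (S2) the bound on $P_\infty$.

The lower bounds are proved in Appendix B. We attach to each method a nondecreasing function $M(s)\le1$, which measures its gain at time scale $1/s$ relative to undamped momentum. The main step shows that overhead $\rho$ forces $sM'(s)\ge c/\rho$ at every relevant scale. Finite order limits the number of scales at which $M$ can change, and high accuracy limits how fast it can change.

## 5 Related work

Danilova (2022) analyzed aggregated heavy-ball updates on nonconvex, convex and strongly convex objectives, and matched the known complexities of classical momentum. Mixtures of velocities also appear in practical optimizers such as AdEMAMix (Pagliardini et al., 2024). The closest positive result is that of Yarotsky (2025). On quadratics with power-law spectra, he shows that stationary methods with infinite memory can multiply the convergence exponent by any factor below two, and he approximates these methods with exponentially spaced buffers. Theorem 1 applies beyond quadratics, and Theorem 2 is sharp at every finite memory.

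The closest negative result is that of Arjevani & Shamir (2016). In their model, a method whose coefficients depend only on $L$ and on time cannot have complexity $\tilde O(\kappa^\alpha\log(1/\epsilon))$ with $\alpha<1$. That statement concerns all condition numbers and accuracies at once. For time-invariant methods, Theorems 2 and 3 give the cost of a bounded range and a finite accuracy.

Methods that react to the trajectory are not subject to our lower bounds. They include restart schemes (O'Donoghue & Candès, 2015; Roulet & d'Aspremont, 2020) and adaptive restart-free methods (Cavalcanti et al., 2025; Kuruzov et al., 2026b). Kuruzov et al. (2026a) obtain full acceleration from logarithmically many geometric filters combined by subspace minimization. Theorem 3 shows that no fixed linear combination of such filters can do the same.

Our tools have several sources. The view of an optimizer as a feedback system follows Lessard et al. (2016), and Ugrinovskii et al. (2023) use analytic interpolation to bound rates when $\kappa$ is known. Our inequality for $M$ is in the spirit of the gain–phase relation of Bode (1945). The cross term in our Lyapunov function is the standard device of hypocoercivity (Villani, 2009). In molecular dynamics, Ceriotti et al. (2010) fit auxiliary momenta to damp a wide band of frequencies, and observe numerically that the efficiency falls slowly as the band widens.

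## 6 Conclusion

Weighted AggMo achieves the best possible dependence on an unknown condition number among time-invariant linear methods, both for a given memory at fixed accuracy and, up to logarithms, for a given accuracy with unlimited memory. At fixed accuracy each extra velocity improves the exponent, until only a logarithmic overhead remains. At high accuracy the exponent stops improving at three velocities. Removing the remaining factor $\bar\kappa^{1/8}$ requires leaving the class (1), as restarts do.

## Appendix A: Convergence proof

Here we prove Theorem 1. Rescale so that $L=1$, and put $\omega=\kappa^{-1/2}$. Note that $1/\tau\le\omega\le1$. For $a\in\mathbb R^K$ and a $K$-tuple $v$ of vectors or scalars, write

$$\langle a,v\rangle=\sum_iw_ia_iv^{(i)},\quad \bar v=\langle\mathbf 1,v\rangle,\quad \|v\|^2=\sum_iw_i|v^{(i)}|^2,\quad \mathcal D(v)=\sum_iw_i\delta_i|v^{(i)}|^2 .$$

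Let $B=\operatorname{diag}(\beta^{(i)})$. Started from $(y_0,v_0)=(\theta_0,0)$, the method (2) iterates the map $(y,v)\mapsto(y^+,v^+)$ given by

$$\theta=y+\overline{Bv},\qquad g=\nabla f(\theta),\qquad v^+=Bv-g\mathbf 1,\qquad y^+=\theta-g=y+\overline{v^+}.\tag{4}$$

Choose an orthonormal basis $e_1,\dots,e_{K-1}$ of $\mathbf 1^\perp\subset\mathbb R^K$ that diagonalizes the form $\mathcal D$ on this subspace, with $\mathcal D(e_j)=\alpha_j$. Then, for some real $b_j$,

$$Be_j=(1-\alpha_j)e_j+b_j\mathbf 1 .$$

Put $m_j=b_j^2/\alpha_j^2$. Given $0<\sigma\le1/\tau$, call $j$ *slow* if $\alpha_j\le\sigma$, and let $\Pi$ be the orthogonal projection onto the slow $e_j$.

**Lemma 1.** *We have $\alpha_j\ge\delta_{K-1}/2$ and $\sum_jm_j\le2W\le1$. For every $v$,*

$$\|v\|^2\le5|\bar v|^2+12\,\mathcal D(v)/\sigma+\|\Pi v\|^2 .$$

**Proof.** If $\bar a=0$, Cauchy–Schwarz gives $(w_Ka_K)^2\le W\sum_{i<K}w_ia_i^2$. Hence $\|a\|^2\le2\sum_{i<K}w_ia_i^2\le2\mathcal D(a)/\delta_{K-1}$, which is the first claim.

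Let $\zeta_i$ be proportional to $1/\delta_i$, with $\bar\zeta=1$. Then $(I-B)\zeta$ is a multiple of $\mathbf 1$, so

$$0=\langle(I-B)e_j,\zeta\rangle=\alpha_j\langle e_j,\zeta\rangle-b_j .$$

Thus $\sum_jm_j=\|\zeta\|^2-1$. Since $0<\zeta_i\le\zeta_K\le1/w_K$, this is at most $1/w_K-1\le2W$.

Finally let $e=(0,\dots,0,1/w_K)$. Then $\bar e=1$, $\|e\|^2\le2$ and $\mathcal D(e\bar v)\le2\delta_K|\bar v|^2\le2\mathcal D(v)$. So $v-e\bar v$ is orthogonal to $\mathbf 1$ and $\mathcal D(v-e\bar v)\le6\mathcal D(v)$. Its component along the non-slow $e_j$ has squared norm at most $6\mathcal D(v)/\sigma$. The same component of $v$ therefore has squared norm at most $12\mathcal D(v)/\sigma+4|\bar v|^2$. Adding $|\bar v|^2+\|\Pi v\|^2$ completes the proof. ∎

We next build a Lyapunov function. Define $\phi,\chi,\psi\in\mathbb R^K$ by

$$\phi_i=\tau\min\{\delta_i,\omega^2/\delta_i\},\qquad \chi_i=\mathbb 1\{\delta_i\le\omega\},\qquad\psi=(1+\bar\chi)\phi-\chi,$$

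so that $\bar\phi=\bar\psi=1$. For $f\in\mathcal F_\kappa$ with minimizer $\theta^*$, set

$$E=f(y)-f^*+\tfrac12\|v\|^2,\qquad \mathcal L=E-\tfrac14\mathcal D(v)+\frac{\langle\psi,v\rangle\cdot(y-\theta^*)}{360\,\tau}.$$

We write $\mathcal L[q;y,v]$ for this function when $f$ is replaced by $f_q(\theta)=f(\theta)+q\cdot\theta$, which is also in $\mathcal F_\kappa$.

**Lemma 2.**

*(a) $E/3\le\mathcal L\le2E$.*

*(b) One step of (4), from any state, satisfies $\mathcal L^+\le(1-c\sigma)\mathcal L+C\sigma\|\Pi v^+\|^2$.*

*(c) Both $\sqrt{\mathcal L[q;y,v]}$ and $\sqrt{f_q(y)-f_q^*}$ are $C$-Lipschitz for the norm $\sqrt\kappa|q|+|y|+\|v\|$.*

**Proof.** For (a) and (b) take $\theta^*=0$ and $f^*=0$, so that $\omega^2|y|^2\le2f(y)$.

(a) Since $\phi_i\le\tau\omega$ and $\bar\phi=1$, we have $\|\psi\|\le2\sqrt{\tau\omega}+1\le3\tau\omega$. The cross term is therefore at most $\omega\|v\||y|/120\le E/120$ in absolute value. Also $\mathcal D(v)/4\le E/2$.

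(b) Smoothness and convexity give $f(y^+)\le f(\theta)-\frac12|g|^2\le f(y)+g\cdot\overline{Bv}-\frac12|g|^2$. We add $\frac12\|v^+\|^2=\frac12\|Bv\|^2-g\cdot\overline{Bv}+\frac12|g|^2$ and obtain $E^+\le E-\frac12\mathcal D(v)$. Put

$$d^2=\tau\big(\mathcal D(v)+\mathcal D(v^+)\big).$$

Then $E-\frac14\mathcal D$ decreases by at least $d^2/(4\tau)$.

To control the cross term we use $|\langle a,v\rangle|^2\le\mathcal D(v)\sum_iw_ia_i^2/\delta_i$. The last sum is at most $\tau$ for $a=\phi$ and for $a=\mathbf 1-\chi$. It is at most $\omega^2\tau$ for $a=(I-B)\phi$ and for $a=(I-B)\chi$.

Write $p=\langle\psi,v\rangle$ and $u=\overline{v^+}$. We have the identities

$$g=\langle\phi,Bv-v^+\rangle,\qquad p^++u=\langle\psi+\mathbf 1,v^+\rangle,\qquad p^+-p+g=-\langle(I-B)\psi,v\rangle .$$

Their right sides have norms at most $2d$, $3d$ and $3\omega d$. In particular $|p+u|\le8d$. By convexity, $g\cdot y^+=g\cdot\theta-|g|^2\ge f(y^+)-4d^2$. Therefore

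$$
\begin{aligned}
p^+\cdot y^+-p\cdot y&=(p^+-p)\cdot y^++p\cdot u\\
&\le-f(y^+)+4d^2+3\omega d|y^+|-|u|^2+8d|u|\\
&\le-\tfrac12f(y^+)-\tfrac12|u|^2+45d^2,
\end{aligned}
$$

where the last step is Young's inequality. It follows that

$$\mathcal L-\mathcal L^+\ge\frac{\mathcal D(v^+)}8+\frac{f(y^+)+|u|^2}{720\,\tau}.$$

By (a), Lemma 1 and $\sigma\le1/\tau$, we get $\sigma\mathcal L^+\le C(\mathcal L-\mathcal L^+)+\sigma\|\Pi v^+\|^2$. Rearranging gives (b).

(c) The minimizer $\theta_q^*$ of $f_q$ is $\kappa$-Lipschitz in $q$. The gap $f_q(y)-f_q^*$ has gradient $\nabla f_q(y)$ in $y$ and gradient $y-\theta_q^*$ in $q$. Their squared norms are at most $2$ and $2\kappa$ times the gap. Using also $\|\psi\|/\tau\le3\omega$ and (a), we find that almost everywhere along any segment

$$|\dot{\mathcal L}|\le C\sqrt{\mathcal L}\,\big(\sqrt\kappa|\dot q|+|\dot y|+\|\dot v\|\big).$$

The same inequality holds with the gap in place of $\mathcal L$. Integrating proves (c). ∎

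**Proof of Theorem 1.** Take $\theta^*=0$ and $f^*=0$, and put $\Delta=f(\theta_0)$. Let $\sigma=\sigma_0/\tau$, where $\sigma_0\le1/2$ is a small universal constant chosen below. Then $\sigma\sqrt\kappa\le\sigma_0$. The constants $c,C$ do not depend on $\sigma_0$ until the last step. All sums over $j$ run over the slow indices, so $\sum_jb_j^2\le\sigma^2$ by Lemma 1.

*Step 1: the slow modes act as a linear tilt.* Define moving averages by $x_{j,0}=y_0$ and $x_{j,t+1}=(1-\alpha_j)x_{j,t}+\alpha_jy_t$. From (4),

$$\langle e_j,v_{t+1}\rangle=(1-\alpha_j)\langle e_j,v_t\rangle+b_j\bar v_t .$$

Since $\bar v_t=y_t-y_{t-1}$ for $t\ge1$, induction gives $\langle e_j,v_{t+1}\rangle=b_j(y_t-x_{j,t})$. Now put

$$q_t=\sum_j\frac{b_j^2\,x_{j,t}}{1-\alpha_j},\qquad Y_t=y_t-q_t,\qquad V_t=v_t+\sum_j\frac{b_j\,e_j\,x_{j,t}}{1-\alpha_j}.$$

Then $BV_t=Bv_t+\sum_jb_je_jx_{j,t}+q_t\mathbf 1$, so $Y_t+\overline{BV_t}=\theta_t$. One step of (4) for the function $f_{q_t}$ therefore takes $(Y_t,V_t)$ to

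$$Y^+=y_{t+1}-q_t,\qquad V^+=v_{t+1}+\sum_jb_je_jx_{j,t}.$$

Let $H_t=\kappa\big(\sum_jb_j^2|x_{j,t}|\big)^2$. We have $\Pi V^+=\sum_jb_je_jy_t$ and $V_{t+1}-V^+=\sum_j\frac{b_j\alpha_j}{1-\alpha_j}e_jy_t$. Hence

$$\|\Pi V^+\|\le\sigma|y_t|,\qquad\|V_{t+1}-V^+\|\le2\sigma^2|y_t|.$$

The definition of $q_t$ gives

$$\sqrt\kappa\,|q_t|\le2\sqrt{H_t},\qquad\sqrt\kappa\,|q_{t+1}-q_t|\le2\sigma\big(\sigma|y_t|+\sqrt{H_t}\big).$$

*Step 2: the tilted system contracts.* Put $\mathcal L_t=\mathcal L[q_t;Y_t,V_t]$. Since $|y_0|^2\le2\kappa\Delta$, Lemma 2(c) gives $\mathcal L_0\le C\Delta$. Since $|\theta_t-Y_t|\le\|V_t\|$, Lemma 2(a,c) and strong convexity give

$$f(\theta_t)+|y_t|^2/\kappa\le C(\mathcal L_t+H_t).\tag{5}$$

By Step 1 and Lemma 2(b,c),

$$\sqrt{\mathcal L_{t+1}}\le\sqrt{(1-c\sigma)\mathcal L_t+C\sigma^3|y_t|^2}+C\sigma\big(\sigma|y_t|+\sqrt{H_t}\big).$$

We square this and apply Young's inequality with parameter $c\sigma/2$, obtaining

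$$\mathcal L_{t+1}\le(1-c\sigma/2)\mathcal L_t+C\sigma\big(\sigma^2|y_t|^2+H_t\big).$$

By (5), $\sigma^2|y_t|^2\le C\sigma_0^2(\mathcal L_t+H_t)$. So there is a universal $c_1\in(0,1]$ such that, for all small $\sigma_0$,

$$\mathcal L_{t+1}\le(1-c_1\sigma)\mathcal L_t+C\sigma H_t.\tag{6}$$

*Step 3: the feedback through the tilt is small.* For a sequence $Z$ write $(\mathcal A_\alpha Z)_t=\alpha\sum_{s<t}(1-\alpha)^{t-1-s}Z_s$. If $Z_t=(1-r)^t$ with $0\le r\le\alpha/2$, summing the geometric series gives $\mathcal A_\alpha Z\le2Z$. Let

$$\gamma_0(t)=(1-c_1\sigma)^t,\qquad\gamma_j(t)=(1-c_1\alpha_j/2)^t .$$

Since $\mathcal A_\alpha$ preserves order, for slow $i$ and $j$ we have

$$\mathcal A_{c_1\sigma}\gamma_j\le2\gamma_j,\qquad\mathcal A_{\alpha_j}\gamma_0\le2\gamma_j,\qquad\mathcal A_{\alpha_j}\gamma_i\le2(\gamma_i+\gamma_j).\tag{7}$$

Put $k_j=W\kappa^2m_j\alpha_j^4$ and $\Gamma_t=\sum_jk_j\gamma_j(t)$, and note that $\sum_jk_j\le\sigma_0^4$. Cauchy–Schwarz and Lemma 1 give $H_t\le2\sum_jk_j|x_{j,t}|^2/\kappa$. By Jensen's inequality and (5),

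$$H_t\le C\sum_jk_j\Big(\Delta\gamma_j(t)+\big(\mathcal A_{\alpha_j}(\mathcal L+H)\big)_t\Big).\tag{8}$$

Suppose that $H_s\le A\Delta\Gamma_s$ for all $s<t$. Then (6) and (7) give

$$\mathcal L_s+H_s\le C\Delta\big(\gamma_0(s)+A\Gamma_s\big)\qquad(s<t).\tag{9}$$

Inserting this in (8) and using (7) gives $H_t\le C_1(1+A\sigma_0^4)\Delta\Gamma_t$ for a universal $C_1$. We take $A=2C_1$ and fix $\sigma_0$ so small that also $A\sigma_0^4\le1$. The induction then closes, and (9) holds for all $s$.

Finally $\gamma_0(t)\le e^{-ct/\tau}$, and Lemma 1 gives

$$\Gamma_t\le2W^2\kappa^2\sup_{\alpha\ge\delta_{K-1}/2}\alpha^4e^{-c_1\alpha t/2}\le CW^2\frac{\kappa^2}{t^4}e^{-c\,\delta_{K-1}t}.$$

Together with (5) and (9), this proves the theorem. ∎

## Appendix B: Quadratic lower bounds

Notation in this appendix is independent of Appendix A. Take $L=1$ and put $\mu=1/\bar\kappa$. Fix a method (1) with $N_\epsilon(\kappa)\le\rho\sqrt\kappa$ for all $\kappa\le\bar\kappa$. Necessarily $\rho\ge1$, so the lower bounds are trivial for bounded $\bar\kappa$. We assume $\mu\le1/64$.

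### B.1 Damping costs gain

Run the method on $f(\theta)=\lambda\theta^2/2$ from $\theta_0=1$, where $\lambda\in[\mu,1]$. By (1),

$$S_\lambda(z):=(1-z)\sum_{t\ge0}\theta_tz^t=\frac1{1+\lambda G(z)}$$

as formal power series. By assumption $|\theta_t|\le\sqrt\epsilon$ for $t\ge\rho/\sqrt\lambda$, so $S_\lambda$ is holomorphic in the unit disc.

The identity $S_\lambda\cdot(\lambda+(1-\lambda)S_1)=S_1$ shows that $S_1$ never takes the value $-\lambda/(1-\lambda)$ there, for $\lambda\in[\mu,1)$. Hence $\mu+(1-\mu)S_1$ omits $(-\infty,0]$, and

$$F=\sqrt{\mu+(1-\mu)S_1}$$

is holomorphic with positive real part. We regard $F$ as a function of $s=(1-z)/(1+z)$ in the right half-plane. It is real for $s>0$, and $F(1)=1$. Define

$$M(s)=\frac s{F(s)},\qquad\nu(s)=\frac{sM'(s)}{M(s)}=1-\frac{sF'(s)}{F(s)}.$$

The Schwarz–Pick lemma gives $|F'(s)|\le F(s)/s$ for $s>0$. So $\nu\ge0$ on the positive axis, $M$ is nondecreasing there, and $M\le1$ on $(0,1]$.

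For $\eta\in[\sqrt\mu,1]$ let $\lambda=(\mu+\eta^2)/(1+\eta^2)$, which lies in $[\mu,1)$ and is at least $\eta^2/2$. Then

$$\Sigma_\eta:=(1-\lambda)S_\lambda=\frac{F^2-\mu}{F^2+\eta^2}=1-\frac{\mu+\eta^2}{F^2+\eta^2}.\tag{10}$$

**Lemma 3.** *For each $\eta\in[\sqrt\mu,1]$ there is a function $A_\eta$, holomorphic on the right half-plane and on the disc $|s|\le\eta/(10\rho)$, with $|A_\eta(s)|\le C\rho|s|/\eta$ on both. It satisfies*

$$|\Sigma_\eta(s)-A_\eta(s)|\le3\sqrt\epsilon\,\frac{|s|}{\operatorname{Re}s}\qquad(\operatorname{Re}s>0,\ |s|\le2).$$

**Proof.** The functions $1/(F\pm i\eta)$ map the right half-plane to itself and have modulus at most $1/\eta$ on the positive axis. By Schwarz–Pick, the logarithm of the modulus of such a map is 1-Lipschitz for the metric $|ds|/\operatorname{Re}s$. In this metric the distance from $s$ to $|s|$ is at most $\log(2|s|/\operatorname{Re}s)$. Taking partial fractions in (10) therefore gives

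$$|\Sigma_\eta|\le\frac{5|s|}{\operatorname{Re}s}=\frac{5\,|1-z|\,|1+z|}{1-|z|^2}\le\frac{5\,|1-z|}{1-|z|}.$$

Let $n=\lceil2\rho/\eta\rceil\ge2$. The Taylor coefficients of $\Sigma_\eta/(1-z)$ of index at least $n$ have modulus at most $\sqrt\epsilon$. Let $T(z)$ be the de la Vallée Poussin mean of this series, which multiplies the $t$-th coefficient by $\min\{1,(2-t/n)_+\}$. It is twice one Fejér mean minus another, so $|T|\le15n$ on $|z|=1-1/n$. As $\deg T\le2n$, the maximum principle applied to $T/z^{2n}$ outside that circle gives $|T|\le Cn$ on $|z|\le1+1/n$.

Put $A_\eta=(1-z)T$. Both regions in the statement map into $|z|\le1+1/n$ and satisfy $|1-z|\le3|s|$, which bounds $A_\eta$. The remainder is at most $\sqrt\epsilon\,|1-z|/(1-|z|)$. For $|s|\le2$ we have $|1+z|\ge2/3$, so this is at most $3\sqrt\epsilon\,|s|/\operatorname{Re}s$. ∎

**Lemma 4.** *Let $\epsilon\le\epsilon_0$, and let $s\in(0,1]$ satisfy $F(s)\ge2\sqrt\mu$.*

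*(a) $\min\{F(s),1\}\le C\rho s$.*

*(b) If also $F(s)\le1/2$, then $M(s)\ge c/\rho$ and $sM'(s)=M(s)\nu(s)\ge c/\rho$.*

**Proof.** (a) Take $\eta=\min\{F(s),1\}$. By (10) and Lemma 3,

$$3/8\le\Sigma_\eta(s)\le C\rho s/\eta+3\sqrt\epsilon .$$

This proves (a) when $\epsilon_0$ is small.

(b) The bound on $M$ follows from (a). It also settles the case $\nu(s)\ge1/2$, so assume $\nu:=\nu(s)<1/2$ and fix $\sigma\in(\nu,1/2]$. We will find a quadratic on which the method nearly resonates.

The function $g(w)=F(sw)/F(s)$ has positive real part, is real on the positive axis, and satisfies $g(1)=1$. By the Herglotz representation there is a probability measure $\pi$ on $[0,\infty]$ with

$$g(w)=\int\frac{w(1+\xi^2)}{w^2+\xi^2}\,d\pi(\xi)=w+(1-w^2)h(w),\qquad h(w)=\int\frac{w\,d\pi(\xi)}{w^2+\xi^2}.$$

Here $\operatorname{Re}h\ge0$, and $g'(1)=1-\nu$ gives $h(1)=\nu/2$.

The nonnegative harmonic function $\operatorname{Re}\sqrt h$ is at least $\sqrt{|h|/2}$. Its value at $1$ dominates its Poisson integral over the line $\operatorname{Re}w=\sigma$, and the Poisson kernel is bounded below by a universal constant on $\sigma+i[1,2]$. Hence some $w=\sigma+iy$ with $y\in[1,2]$ has $|h(w)|\le C\nu$. At this point $|g(w)-iy|\le C\sigma$.

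Take $\eta=yF(s)\in[\sqrt\mu,1]$. Then $|F(sw)^2+\eta^2|\le C\sigma\eta^2$. Also $|sw|\le2$, because $s\le F(s)\le1/2$. By (10) and Lemma 3,

$$\frac c\sigma-1\le|\Sigma_\eta(sw)|\le C\rho M(s)+\frac{7\sqrt\epsilon}\sigma .$$

For small $\epsilon_0$ this gives $1/\sigma\le C(1+\rho M(s))\le C\rho M(s)$. Letting $\sigma$ decrease to $\nu$ completes the proof. ∎

### B.2 Proof of the lower bounds in Theorem 2

By Lemma 4(a), $F(s)<2\sqrt\mu$ for small $s$. Since $F(1)=1$, there is an interval $[s_0,s_1]\subset(0,1)$ with $F(s_0)=2\sqrt\mu$ and $F(s_1)=1/2$, on which $F$ stays between these two values. We use the variable $u=\log s$ and put $I=[\log s_0,\log s_1]$. By Lemma 4(b) and $M\le1$,

$$M\nu\ge\frac c\rho\ \text{ on }I,\qquad\int_IM\nu\,du\le1,\qquad\int_I\nu\,du\le\log(C\rho).\tag{11}$$

By the definition of $\nu$,

$$\int_I(1-\nu)\,du=\log\frac{F(s_1)}{F(s_0)}=\log\frac{\sqrt{\bar\kappa}}4.\tag{12}$$

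Hence $\log(\sqrt{\bar\kappa}/4)\le|I|\le C\rho$. This proves $\rho\ge c\log\bar\kappa$ for every time-invariant method.

Now suppose that the method has order at most $K$. Then $F^2=(1+\mu G)/(1+G)$ is a rational function of $s$ with at most $K$ zeros and $K$ poles. So $\nu$ is a nonzero rational function of degree at most $2K$, and its poles are among the zeros and poles of $F^2$.

*Step 1: approximation by monomials.* List the finite nonzero zeros and poles $a$ of $F^2$ and of $\nu$, with multiplicity. There are at most $6K$. Put

$$d(u)=\sum_ae^{-|u-\log|a||},\qquad\text{so that}\qquad\int_{\mathbb R}d\,du\le12K .$$

Call $u$ *good* if $d(u)\le1/10$. The remaining points have measure at most $120K$.

The *leading monomial* of a rational function at $u$ is obtained by replacing each factor $s-a$ by $s$ if $|a|<e^u$, and by $-a$ otherwise. If $u$ is good, then on the circle $|s|=e^u$ each of $M^2$ and $\nu$ equals its leading monomial times a factor $e^{\zeta(s)}$ with $|\zeta(s)|\le1/9$. The leading monomial of $M^2$ has degree

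$$n(u)=2-\#\{\text{zeros of }F^2\text{ in }|s|<e^u\}+\#\{\text{poles of }F^2\text{ in }|s|<e^u\}.$$

Logarithmic differentiation gives $|2\nu(e^u)-n(u)|\le2d(u)$ at good points. In particular $n\ge0$ there.

Let $I_0$ be the set of good points of $I$ with $n=0$. We have $1-2\nu\le2d$ at the other good points, and $1-2\nu\le1$ everywhere on $I$. Thus

$$\int_I(1-2\nu)\,du\le|I_0|+CK.\tag{13}$$

*Step 2: the measure of $I_0$.* The log-moduli of the zeros and poles of $F^2$ cut the line into open intervals. On an interval with $n=0$, the number of enclosed zeros lies in $\{2,\dots,K\}$, and two such intervals enclose different numbers of zeros. So there are at most $K-1$ such intervals.

Fix one of them. On it the leading monomial of $M^2$ is a constant. The function $\nu$ has no poles in the corresponding annulus, so the log-modulus of its leading monomial is a convex, piecewise linear function of $u$ with integer slopes.

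At a good point this slope cannot be zero. By the argument principle, the mean of $2\nu$ over the circle $|s|=e^u$ is $n(u)=0$, whereas a nonzero constant times $e^{\zeta}$ with $|\zeta|\le1/9$ has nonzero mean.

At the good points of the interval, $\log(M\nu)$ is therefore within $1$ of a convex function whose slope has modulus at least $1$. A convex function has at most two monotone pieces. So for any $Y\ge1$, the points of $I_0$ with $c/\rho\le M\nu\le Y/\rho$ have total measure at most $2(K-1)(\log Y+C)$. By (11), the remaining points of $I_0$ have measure at most $\rho/Y$. Taking $Y=\max\{1,\rho/K\}$ gives

$$|I_0|\le2(K-1)\log Y+CK .$$

*Step 3: conclusion.* We combine this with (11), (12), (13) and $\log\rho\le\log Y+\log K$ to get

$$\tfrac12\log\bar\kappa\le(2K-1)\log Y+CK .$$

So $Y\ge c\,\bar\kappa^{1/(4K-2)}$. If $\rho\ge K$, this says $\rho\ge cK\bar\kappa^{1/(4K-2)}\ge cQ_K$. If $\rho<K$, it says $\bar\kappa^{1/(4K-2)}\le C$, and then $\rho\ge c\log\bar\kappa\ge cQ_K$. ∎

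### B.3 Proof of the lower bound in Theorem 3

We use the two-constants theorem (Ransford, 1995) in the following form. If $B$ is holomorphic with $|B|\le b_1$ on $|s|<r$, and $|B|\le b_0\le b_1$ on $[0,r)$, then

$$|B(s)|\le b_0\,(b_1/b_0)^{(4/\pi)\sqrt{|s|/r}}.\tag{14}$$

The exponent bounds the harmonic measure of the circle in the slit disc. To see this, map by $w=\sqrt{s/r}$ to the upper half-disc, where the arc has harmonic measure $\frac2\pi\arg\frac{1+w}{1-w}\le\frac4\pi|w|$.

Increasing $\epsilon$ or $\rho$, or decreasing $\bar\kappa$, preserves our assumption on the method. The claim is trivial for bounded $X$. So it suffices to find a small universal $a\in(0,1]$ for which the values

$$\sqrt\epsilon=X^{-3},\qquad\sqrt\mu=X^{-4},\qquad\rho=aX\ell^{-3/2},\qquad\text{where }\ell=\log X,$$

are impossible for all large $X$. The constants below do not depend on $a$. We will contradict Lemma 4(b) at the point

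$$s_*=X^{-2}\ell^{-3}.$$

For large $X$, Lemma 4(a) gives $F\le1/(2\rho)$ on $(0,s_*]$. Also $F(s_*)\ge s_*\ge2\sqrt\mu$. So Lemma 4(b) and $M\le1$ give

$$\nu(s_*)\ge c/\rho.\tag{15}$$

Put $m=M(s_*)^{-2}\ge1$. Since $M$ is nondecreasing, $F(s)^2\le ms^2$ for $s\ge s_*$. Hence

$$F(s)^2\le m/\rho^2\qquad(0<s\le1/\rho).\tag{16}$$

*Step 1: holomorphic approximations at every scale.* Let $\eta_j=2^{-j}$ for $0\le j\le J$, where $\sqrt\mu\le\eta_J<2\sqrt\mu$. Let $r_j=c_0\eta_j/\rho$, with a universal $c_0\le1/10$ so small that $|A_{\eta_j}|\le1/4$ on $|s|\le r_j$. On this disc define

$$\Phi_j=(\mu+\eta_j^2)\,\frac{A_{\eta_j}}{1-A_{\eta_j}}.$$

It is holomorphic, with $\Phi_j(0)=0$ and $|\Phi_j|\le\eta_j^2$. By (10), the same formula with $\Sigma_{\eta_j}$ in place of $A_{\eta_j}$ gives $F^2-\mu$. Lemma 3 therefore yields

$$|F^2-\mu-\Phi_j|\le C\sqrt\epsilon\,\eta_j^2\qquad\big(0<|s|\le\min\{r_j,\,2\operatorname{Re}s\}\big).\tag{17}$$

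*Step 2: consecutive approximations are close near zero.* Put $B_0=\Phi_0$ and $B_j=\Phi_j-\Phi_{j-1}$ for $j\ge1$. Then $|B_j|\le5\eta_j^2$ on $|s|\le r_j$. On the segment $[0,r_j]$, (17) gives $|B_j|\le C\sqrt\epsilon\,\eta_j^2$ for $j\ge1$. With (16), it also gives $|B_0|\le Cm/\rho^2$.

In each case the bound on the disc is at most $CX^3$ times the bound on the segment. By (14), the segment bounds extend, up to a constant factor, to the discs of radius $R_j=r_j/\ell^2$. With $\Omega=\sqrt\epsilon\,\rho^2\ell^4$, this reads

$$\max_{|s|\le R_0}|B_0|\le Cm\ell^4R_0^2,\qquad\max_{|s|\le R_j}|B_j|\le C\Omega R_j^2\quad(j\ge1).\tag{18}$$

*Step 3: $M$ is nearly constant around $s_*$.* For large $X$ there is $k\in\{1,\dots,J\}$ with $4s_*\le R_k<8s_*$. On the disc $D=\{|s-s_*|\le s_*/3\}$, (17) gives

$$F^2=\mu+\sum_{j\le k}B_j+O(\Omega s_*^2).$$

Expand each $B_j$ to second order at zero. By (18) and Cauchy's estimates, the remainders on $D$ sum to at most

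$$Cm\ell^4\frac{s_*^3}{R_0}+C\Omega\sum_{j=1}^k\frac{s_*^3}{R_j}\le C\big(m\rho\ell^6s_*+\Omega\big)s_*^2 .$$

The constant terms vanish. The linear coefficients sum to $\Phi_k'(0)$, and

$$|\Phi_k'(0)|\le|\Phi_J'(0)|+\sum_{j=k+1}^J|B_j'(0)|\le\frac{\eta_J^2}{r_J}+C\Omega\sum_{j>k}R_j\le C\big(\rho\sqrt\mu+\Omega s_*\big).$$

We now divide by $s^2$. On $D$, the function $M^{-2}=F^2/s^2$ differs from a constant by at most

$$C\Big(\frac\mu{s_*^2}+\frac{\rho\sqrt\mu}{s_*}+\Omega+m\rho\ell^6s_*\Big)=\frac C\rho\Big(\frac{a\ell^{9/2}}{X^3}+a^2+\frac{a^3}{\ell^{1/2}}+ma^2\Big).$$

For large $X$ this is at most $Ca^2m/\rho$. Cauchy's estimate on $D$ then gives

$$2m\,\nu(s_*)=-s_*\,(M^{-2})'(s_*)\le Ca^2m/\rho .$$

This contradicts (15) once $a$ is a small enough universal constant. ∎

### B.4 Open questions

**Intermediate regimes** Up to logarithms, Theorems 2 and 3 determine $P_K$ for every $K$ when $\epsilon\ge\bar\kappa^{-2/(2K-1)}$ or $\epsilon\le\bar\kappa^{-3/4}$, and for every $\epsilon\le\epsilon_0$ when $K\ge C\log\bar\kappa$. We have not determined the joint dependence between these regimes, nor the exact logarithms in Theorem 3.

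**Equal learning rates** Our lower bounds cover AggMo with a single learning rate, but our upper bounds use the separate rates in (2). We do not know how much the single-rate version loses on non-quadratic functions.
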